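# Sharp Sampling Complexity of Path Integral Methods for a Given Expected Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral methods compute a control as a cost-weighted average of Gaussian perturbations. We determine how many trajectories this takes in the worst case when the cost is nonnegative and its expectation is at most $s$ times the temperature. For $s\ge2$, $m$ inputs, Euclidean error $\epsilon\le1/80$ and risk $\rho\le1/64$, the number is of order $e^s(m+s\log(1/\rho))/\epsilon^2$, and no adaptive algorithm that evaluates the cost does better. We also find the leading constants as $s\to\infty$ with $m$, $\epsilon$ and $\rho\le1/5$ fixed. The standard estimator needs $(1+o(1))z^2se^s/(2\epsilon^2)$ trajectories, where $z$ is the two-sided normal quantile of $\rho$. The best algorithm needs one sixteenth of this, and a two-component Gaussian mixture attains it. In the same limit, the worst-case exponent of the standard estimator falls to exactly $s/2$ for costs that are convex in the noise, and to $s/4$ for quadratic costs.

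## I. Introduction

A controller that plans by simulation usually fixes its number of simulations before it sees any of them. Path integral (PI) control [2] and its receding-horizon form [3] work in this way. They simulate $N$ randomly perturbed trajectories and average the perturbations with weights $e^{-S/\lambda}$, where $S$ is the trajectory cost and $\lambda$ is the temperature. The method needs no derivatives and runs in parallel, but its accuracy depends on choosing $N$ large enough.

Yoon, Tao, Kim, Hovakimyan and Voulgaris [1] proposed to choose $N$ from the expected cost, which can often be computed in advance. Suppose that $S\ge0$ and $\mathbb E[S]/\lambda\le s$. Their Proposition 1 asks for

$$N\ge\frac{(1+\sqrt2)\,e^{2s}}{\rho\,\epsilon^2}\tag{1}$$

to hold the additive error of one control component below $\epsilon$ with risk $\rho$. A multiplicative error is treated separately. This paper finds the correct replacement for (1) under the same hypothesis on the cost.

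### A. Relevant Research and Contribution

The PI estimator is a self-normalized importance sampler. Its sample size is related to the $\chi^2$ divergence [4] and the relative entropy [5] between target and proposal.

The closest result is by Fiedler and Borghi [6, Prop. 5]. They bound the risk in terms of the normalizing constant and the variance of the target. With Jensen's inequality and Lemma 1 below, their bound gives $N=O(e^s(m+s)/(\rho\epsilon^2))$. The reduction of the exponent from $2s$ to $s$ is therefore not new.

Lei, Nešić and Pu [7, Prop. 7] give a $\chi^2$ bound for bounded inputs and costs, also proportional to $1/\rho$. Logarithmic dependence on $\rho$ is obtained in [8, Thm. 8] for bounded test functions, with the square of the largest normalized weight as a factor. Linear-quadratic problems are analyzed in [9]. For the different task of drawing one sample from a Lipschitz tilt of a Gaussian, matching query bounds appear in [10].

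To our knowledge, none of these works determines the worst case at a given expected cost. We prove the following.

1. An exponential error bound holds for every nonnegative cost, with no multiplicative error (Proposition 1).
2. For $s\ge2$ and small $\epsilon,\rho$, it is optimal up to universal constants among all adaptive algorithms, in both the Euclidean and the maximum norm (Proposition 2).
3. For fixed $m$, $\epsilon$ and $\rho\le1/5$, the leading constants as $s\to\infty$ are $1/2$ for the PI estimator and $1/32$ for the best algorithm (Proposition 3).
4. For fixed $m,\epsilon,\rho$, the exact worst-case exponent of the PI estimator is $s/2$ for costs convex in the noise and $s/4$ for quadratic costs (Proposition 4).

Several tools are borrowed. Lemma 1(b) is an explicit version of a result of Bobkov, Nayar and Tetali [11]. Mixture proposals of the kind used here are due to Hesterberg [12]. Hiding random bits in small cells is a classical device in randomized integration [13], and the sharp lower bound follows the local method of Hájek and Le Cam.

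Lemma 4 is related to Chen's convexity theorem for Gaussian moment generating functions [14], which also implies its relative entropy limit for convex costs. See [15] for comparisons between Rényi divergences in that setting.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard normal variable, with density $\varphi$. The standard Gaussian law is $P$, with expectation $\mathbb E$. Errors are measured in a norm $\|\cdot\|$ on $\mathbb R^m$, either the Euclidean or the maximum norm. We put $D=m$ in the first case and $D=2\log(2m)$ in the second. For a standard Gaussian $\delta\in\mathbb R^m$ we then have $\gamma:=\mathbb E\|\delta\|\le\sqrt D$.

### B. Path Integral Methods

As in [1], trajectories follow

$$x_{t+1}=x_t+\tilde f(x_t,t)\Delta t+B(x_t,t)\delta_t\sqrt{\Delta t},\qquad 0\le t<T,$$

with independent $\delta_t\sim\mathcal N(0,I_m)$. Collect the noise in $\xi\in\mathbb R^d$, where $d=mT$, and regard $V=S/\lambda$ as a function of $\xi$. Define

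$$w=e^{-V},\qquad Z=\mathbb E[w],\qquad L=w/Z,\qquad dQ=L\,dP .$$

Fix a time $t$ and write $\delta=\delta_t$. The PI control is $u_t+\mu/\sqrt{\Delta t}$, where $u_t$ is the nominal control. The vector $\mu$ and its estimate from $N$ independent trajectories are

$$\mu=\mathbb E_Q[\delta],\qquad \hat\mu=\frac{\sum_{n=1}^N w^{(n)}\delta^{(n)}}{\sum_{n=1}^N w^{(n)}} .$$

To treat the whole control sequence at once, take $\delta=\xi$ and replace $m$ by $mT$.

**Definition 1.** Let $\mathcal V_s$ be the class of Borel functions $V:\mathbb R^d\to[0,\infty)$, $d\ge m$, with $\mathbb E[V]\le s$.

- $N_{\rm PI}(s,\epsilon,\rho)$ is the least $N_0$ such that $\mathbb P\{\|\hat\mu-\mu\|>\epsilon\}\le\rho$ for all $N\ge N_0$ and all $V\in\mathcal V_s$.
- $N_{\rm opt}(s,\epsilon,\rho)$ is the least $N$ for which some randomized algorithm has this guarantee on $\mathcal V_s$ after evaluating $V$ at $N$ adaptively chosen noise sequences. It may use $d,m,s,\epsilon,\rho$.

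Clearly $N_{\rm opt}\le N_{\rm PI}$. On $\mathcal V_s$, Jensen's inequality gives $Z\ge e^{-s}$, so $L\le e^s$. All our lower bounds use the system $x_1=\delta_0$ with a terminal cost, for which observing the state reveals nothing further.

### C. Known Inequalities

**(F1) Gibbs principle.** For $V\ge0$ and any law $\nu$, we have $-\log\mathbb E[e^{-V}]\le\mathbb E_\nu[V]+\mathrm{KL}(\nu\|P)$. Equality holds when $d\nu\propto e^{-V}dP$.

**(F2) Concentration and transport.** If $f$ is 1-Lipschitz, then $\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{t^2/2}$. Every law $\nu$ admits a coupling of $X\sim\nu$ and $G\sim P$ with $\mathbb E|X-G|^2\le2\,\mathrm{KL}(\nu\|P)$ [16].

**(F3) Föllmer's drift** [17]. If $(\beta_t)$ is a Brownian motion and $(a_t)$ is an adapted drift, the law of $\beta_1+\int_0^1a_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1|a_t|^2dt$ with respect to $P$. Every law of finite relative entropy has such a representation with equality.

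**(F4) Gaussian quadratic forms** [18]. If $G$ is a centered Gaussian vector with $\mathbb E|G|^2\le1$ and $x\ge1.54$, then $\mathbb P\{|G|^2\ge x\}\le\mathbb P\{g^2\ge x\}$.

**(F5) Testing** [19]. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. The two error probabilities of a test between laws at relative entropy $k$ sum to at least $\max\{\frac12e^{-k},\,1-\sqrt{k/2}\}$. If $m$ laws each have relative entropy at most $k$ with respect to a common law, and can be identified with error probability at most $\rho$, then $(1-\rho)\log m\le k+\log2$.

## III. Results

### A. Sampling complexity with the expectation of the cost

**Proposition 1.** Let $V\ge0$, $F\ge\log(1/Z)$ and $v=16F+3$. For all $N\ge1$ and $\epsilon>0$,

$$\mathbb P\{\|\hat\mu-\mu\|\ge\epsilon\}\le2\exp\Big(\frac{\gamma^2}{2v}-\frac{Ne^{-F}\epsilon^2}{8v+\epsilon^2}\Big).$$

In particular, for $\epsilon\le1$ the risk is at most $\rho$ whenever

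$$N\ge\frac{e^F}{\epsilon^2}\Big(5D+(128F+25)\log\frac2\rho\Big).\tag{2}$$

For $V\in\mathcal V_s$ one may take $F=s$.

The proof uses the following lemma.

**Lemma 1.** Let $X\in\mathbb R^m$ have density at most $e^F$ with respect to the standard Gaussian law.

(a) We can write $X=G+R$, with $G$ standard Gaussian and $\mathbb E|R|^2\le2F$.

(b) For every 1-Lipschitz $f$ and real $t$, we have $\mathbb E\,e^{t(f(X)-\mathbb Ef(X))}\le e^{vt^2/2}$.

*Proof.* The relative entropy of $X$ is at most $F$, so (a) follows from (F2).

For (b), let $Y=f(X)-f(X')$ with $X'$ an independent copy of $X$. Let $Y_0$ be the same difference for standard Gaussians. By (F2), $\mathbb Ee^{tY_0}\le e^{t^2}$. With $g$ independent of $Y_0$, this gives

$$\mathbb Ee^{Y_0^2/8}=\mathbb Ee^{gY_0/2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

The density bound now yields $\mathbb Ee^{tY}\le e^{2F+t^2}$ and $\mathbb Ee^{Y^2/8}\le\sqrt2e^{2F}$. If $t^2\ge1/4$, the first bound is at most $e^{vt^2/2}$. If $t^2\le1/4$, symmetry and Jensen's inequality give

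$$\mathbb Ee^{tY}\le\mathbb Ee^{t^2Y^2/2}\le(\sqrt2e^{2F})^{4t^2}\le e^{vt^2/2}.$$

Jensen's inequality in $X'$ completes the proof. ∎

*Proof of Proposition 1.* For $y\in\mathbb R^N$ put

$$\Psi(y)=\Big\|\sum_n y_n(\delta^{(n)}-\mu)\Big\|-\epsilon\sum_n y_n .$$

The event to be bounded is $\{\Psi(w^{(1)},\dots,w^{(N)})\ge0\}$. Given the trajectories, let $I_n$ be independent Bernoulli variables with means $w^{(n)}\le1$. Since $\Psi$ is convex, Markov's and Jensen's inequalities bound the risk by $\mathbb Ee^{t\Psi(I)}$ for any $t>0$.

The count $K=\sum_nI_n$ is binomial with parameters $N$ and $Z$. Given $I$, the perturbations with $I_n=1$ are independent copies $X_1,\dots,X_K$ of $\delta$ under $Q$. Their density with respect to the Gaussian law is at most $e^F$.

Put $M=\|\sum_{i\le K}(X_i-\mu)\|$. Lemma 1(a) gives $X_i-\mu=G_i+(R_i-\mathbb ER_i)$ with independent pairs $(G_i,R_i)$. Hence

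$$\mathbb E[M\mid I]\le a\sqrt K,\qquad a=\gamma+\sqrt{2F}.$$

Since $M$ is 1-Lipschitz in each $X_i$, Lemma 1(b) applies to each of its $K$ martingale differences. Thus

$$\mathbb E[e^{t\Psi(I)}\mid I]\le\exp\big(ta\sqrt K+Kvt^2/2-t\epsilon K\big).$$

Use $a\sqrt K\le\epsilon K/2+a^2/(2\epsilon)$ and choose $t=\epsilon/(2v)$. The exponent is then at most $a^2/(4v)-Kx$, where $x=\epsilon^2/(8v)$. Finally,

$$\mathbb Ee^{-Kx}\le e^{-NZ(1-e^{-x})}\le e^{-NZx/(1+x)},\qquad \frac{a^2}{4v}\le\frac{\gamma^2}{2v}+\frac1{16}.$$

This proves the tail bound. Condition (2) follows from $8v+1=128F+25\le10v$. ∎

### B. A matching lower bound for all algorithms

**Proposition 2.** There are universal constants $c,C>0$ such that, for all $m\ge1$, $s\ge2$, $0<\epsilon\le1/80$ and $0<\rho\le1/64$,

$$c\,\frac{e^s(D+s\log(1/\rho))}{\epsilon^2}\le N_{\rm opt}\le N_{\rm PI}\le C\,\frac{e^s(D+s\log(1/\rho))}{\epsilon^2}.$$

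We reduce the lower bound to a problem about coins. Let $\eta=1/(e^s-1)$, so that $\eta<0.16$ and $\eta\le2e^{-s}$. A *profile* is a Borel function $\psi:\mathbb R^m\to[0,1]$ with finitely many values. Its target is

$$\mu_\psi=\frac{\mathbb E[\psi(\delta)\delta]}{\eta+\mathbb E[\psi(\delta)]}.$$

A *coin algorithm* chooses points $x$ adaptively and receives at each one a fresh Bernoulli bit with mean $\psi(x)$.

**Lemma 2.** Let $N\ge N_{\rm opt}(s,\epsilon,\rho)$, $\epsilon'>\epsilon$ and $\rho'>\rho$. For any finite family of profiles, some coin algorithm with $N$ queries estimates $\mu_\psi$ within $\epsilon'$, with risk at most $\rho'$, for every $\psi$ in the family.

*Proof.* Partition $\mathbb R^m$ into finitely many cells of Gaussian measure at most $1/k$, on each of which all the profiles are constant. Give each cell an independent bit whose mean is the value of $\psi$ there. Let $\chi:\mathbb R^m\to\{0,1\}$ be the resulting random function.

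The cost $V=s(1-\chi)$ belongs to $\mathcal V_s$. Its weight is proportional to $\eta+\chi$, so

$$\mu=\frac{\int\chi\,\delta\,dP}{\eta+\int\chi\,dP}.$$

Over the random bits, the two integrals have means $\mathbb E[\psi\delta]$ and $\mathbb E[\psi]$. By independence and Cauchy–Schwarz, their total variances are at most $m/k$ and $1/k$. For large $k$, therefore, $\|\mu-\mu_\psi\|\le\epsilon'-\epsilon$ with probability at least $1-(\rho'-\rho)$, for each profile in the family.

A coin algorithm can simulate an algorithm for $\mathcal V_s$ on this random cost. It tosses a coin at the first query in each cell and reuses the bit afterwards. The output has the same law, which proves the claim. ∎

One family of profiles will be used twice. Let $H=\{x:[x]_1\ge a\}$ have Gaussian measure $2\eta$, and put $\kappa=\mathbb E[[\delta]_1\mid H]$. Since $a>0$, we have $\kappa\ge\sqrt{2/\pi}$. Gaussian tail asymptotics give $\kappa\sim\sqrt{2s}$, so $\kappa/\sqrt s$ is bounded below on $s\ge2$.

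For $y\in[1,2]$, let $\psi_y$ equal $1$ on $H$ and $y\eta$ elsewhere. Its target is $M(y)e_1$, where

$$M(y)=\frac{2\kappa(1-y\eta)}{3+y(1-2\eta)},\qquad M'(y)=-\frac{2\kappa(1+\eta)}{(3+y(1-2\eta))^2}.\tag{3}$$

*Proof of Proposition 2.* The upper bound is (2). For the lower bound, take $N=N_{\rm opt}$ and apply Lemma 2 with $\epsilon'=2\epsilon$ and $\rho'=2\rho$. By the chain rule, the relative entropy between two transcripts is at most $N$ times its largest value for one query. We use the convention $\operatorname{sgn}0=1$.

*Dependence on the risk.* Compare $\psi_1$ with $\psi_{1+\tau}$, where $\tau=60\epsilon/\kappa<1$. Since $|M'|\ge2\kappa/25$, the targets are more than $4\epsilon$ apart. The estimate thus gives a test with both errors at most $2\rho$.

One query contributes relative entropy at most $2\eta\tau^2$. By (F5), $4\rho\ge\frac12e^{-2N\eta\tau^2}$. Since $\log(1/(8\rho))\ge\frac12\log(1/\rho)$, we obtain

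$$N\ge c\,se^s\log(1/\rho)/\epsilon^2 .$$

*Dependence on $m$ in the Euclidean norm.* Let $\tau=80\epsilon/\sqrt m\le1/\sqrt m$. For $\sigma\in\{\pm1\}^m$ use the profile

$$\eta\Big(2+\sin\Big(\tau\sum_j\sigma_j\operatorname{sgn}[x]_j\Big)\Big).$$

Its target is $r\sigma$, where $r=\frac13\sqrt{2/\pi}\,\sin\tau\cos^{m-1}\tau\ge\tau/10$. An estimate within $2\epsilon$ of the target has at most $4\epsilon^2/r^2\le m/16$ wrong signs. The expected fraction of wrong signs is therefore at most $1/16+2\rho<1/4$.

These profiles take values in $[\eta,3\eta]$, and flipping one $\sigma_j$ changes them by at most $2\eta\tau$. One query thus contributes relative entropy at most $8\eta\tau^2$. If $8N\eta\tau^2\le1/2$, then (F5) shows that each sign is wrong with probability at least $1/4$ for uniform $\sigma$. This is a contradiction, so $N\ge c\,me^s/\epsilon^2$.

*Dependence on $m$ in the maximum norm.* Let $\tau=20\epsilon$ and use the $m$ profiles $\eta(2+\tau\operatorname{sgn}[x]_j)$. Their targets $\frac\tau3\sqrt{2/\pi}\,e_j$ are more than $4\epsilon$ apart. With respect to the constant profile $2\eta$, one query contributes relative entropy at most $\eta\tau^2$. By (F5),

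$$(1-2\rho)\log m\le N\eta\tau^2+\log2 .$$

Hence $N\ge c\,De^s/\epsilon^2$ for $m\ge4$. For $m\le3$ this already follows from the first step. Averaging the bounds for the risk and the dimension completes the proof. ∎

### C. The exact leading constants

We introduce a *mixture estimator* for $s\ge2$. It draws $\delta$ from $(1-\frac1s)\mathcal N(0,I)+\frac1s\mathcal N(0,2I)$ and leaves the other perturbations unchanged. In the formula for $\hat\mu$, it replaces $w$ by $r(\delta)w$, where $r$ is the density ratio

$$r(x)=\Big(1-\frac1s+\frac{2^{-m/2}}{s}\,e^{|x|^2/4}\Big)^{-1}.$$

**Proposition 3.** Fix $m\ge1$, $\epsilon>0$ and $0<\rho\le1/5$, and define $z$ by $\mathbb P\{|g|>z\}=\rho$. In either norm, as $s\to\infty$,

$$N_{\rm PI}=(1+o(1))\frac{z^2se^s}{2\epsilon^2},\qquad N_{\rm opt}=(1+o(1))\frac{z^2se^s}{32\epsilon^2}.$$

The mixture estimator attains the second value.

The constants arise from a tradeoff. A bound on the expected cost forces some weight onto typical perturbations. Either that weight is a small part of the total, which makes $Z$ large, or it limits the share of $Q$ in the tails.

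**Lemma 3.** For fixed $m$, uniformly over $V\in\mathcal V_s$ as $s\to\infty$, we have $\mathbb E_Q|\delta-\mu|^3=O(s^{3/2})$ and

$$\mathbb E[L^2|\delta-\mu|^2]\le\big(\tfrac12+o(1)\big)se^s,\qquad \mathbb E[rL^2|\delta-\mu|^2]\le\big(\tfrac1{32}+o(1)\big)se^s .$$

*Proof.* From $L\le e^s$ and (F2), for $u\ge0$,

$$Q\{|\delta|>\sqrt{2s}+\sqrt m+u\}\le e^{s-(\sqrt{2s}+u)^2/2}\le e^{-u^2/2}.$$

Consequently, for $k=1,2,3$ and uniformly over events $A$,

$$\mathbb E_Q[|\delta|^k\mathbf 1_A]\le(2s)^{k/2}(Q(A)+o(1)).$$

This gives the third moment bound. With $\mathcal B=\{|\delta|\le s^{1/4}\}$ and $q=Q(\mathcal B)$, it also gives

$$|\mu|\le\sqrt{2s}\,(1-q+o(1)),\qquad \mathbb E_Q|\delta|^2\le2s\,(1-q+o(1)).\tag{4}$$

Next, let $A$ be any event with $P(A)\ge1-s^{-2}$. Since $V\ge0$, Jensen's inequality on $A$ gives

$$\mathbb E[w\mathbf 1_A]\ge P(A)e^{-s/P(A)}\ge(1-o(1))e^{-s}.\tag{5}$$

Taking $A=\mathcal B$ yields $1/Z\le(1+o(1))qe^s$. Therefore

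$$\mathbb E[L^2|\delta-\mu|^2]\le Z^{-1}\mathbb E_Q|\delta|^2\le2se^s\big(q(1-q)+o(1)\big).$$

The first variance bound follows from $q(1-q)\le1/4$.

For the second, we claim that

$$\mathbb E[L^2\mathbf 1_{\mathcal B}]\le(q^2/4+o(1))e^s.\tag{6}$$

Put $x=e^{-s}/Z\in(0,1]$. If $x\le1/s$, then $\mathbb E[L^2]\le1/Z\le e^s/s$ and (6) holds. Otherwise $P\{w>1/s\}\le sZ\le s^2e^{-s}$, so (5) applies to $A=\mathcal B\cap\{w\le1/s\}$. Hence

$$\mathbb E[w^2\mathbf 1_{\mathcal B}]\le\mathbb E[w\mathbf 1_{\mathcal B}]-(1-1/s)\,\mathbb E[w\mathbf 1_A]\le Zq-(1-o(1))e^{-s}.$$

Dividing by $Z^2$ gives $e^s(qx-x^2+o(1))$, which proves (6).

Outside $\mathcal B$ we have $r\le s2^{m/2}e^{-\sqrt s/4}=o(1)$. By the first variance bound, that region contributes $o(se^s)$. On $\mathcal B$ we have $r\le1+o(1)$, and (4) gives $|\delta-\mu|^2\le2s((1-q)^2+o(1))$. With (6), the total is at most

$$\big(\tfrac12q^2(1-q)^2+o(1)\big)se^s\le\big(\tfrac1{32}+o(1)\big)se^s.\qquad∎$$

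*Proof of Proposition 3.* Fix $\zeta\in(0,1)$.

*Upper bounds.* For the PI estimator set $r\equiv1$ and $k=1/2$. For the mixture estimator set $k=1/32$. Take any sequence with $s\to\infty$, $V\in\mathcal V_s$ and $N\ge(1+\zeta)kz^2se^s/\epsilon^2$. The error equals

$$\frac{\sum_nY_n}{N^{-1}\sum_nr^{(n)}L^{(n)}},\qquad Y_n=\frac{r^{(n)}L^{(n)}(\delta^{(n)}-\mu)}N .$$

Under the sampling law, the denominator has mean one and variance at most $2e^s/N\to0$. The $Y_n$ are independent and centered. By Lemma 3,

$$\sum_n\mathbb E|Y_n|^2\le\frac{(1+o(1))\epsilon^2}{(1+\zeta)z^2},\qquad \sum_n\mathbb E|Y_n|^3\le\frac{4e^{2s}\,O(s^{3/2})}{N^2}\to0 .$$

Pass to a subsequence on which the covariance of $\sum_nY_n$ converges. By Lyapunov's central limit theorem, the error converges in law to a centered Gaussian vector $G$ with $\mathbb E|G|^2\le\epsilon^2/((1+\zeta)z^2)$.

Since $\rho\le1/5$, we have $z^2>1.64$. Then (F4) gives

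$$\mathbb P\{|G|\ge\epsilon\}\le\mathbb P\{g^2\ge(1+\zeta)z^2\}<\rho .$$

As $\|\cdot\|\le|\cdot|$, no such sequence can have risk above $\rho$ at every term. This proves both upper bounds.

*Lower bound for the PI estimator.* Choose $a$ with $\mathbb P\{|g|\ge a\}=e^{-s}$, so that $a^2\sim2s$. Let $V=s\,\mathbf 1\{|[\delta]_1|<a\}$. Then $\mu=0$ and $Z\le2e^{-s}$, which gives $\mathbb E[L^2[\delta]_1^2]\ge a^2e^s/4$. Together with Lemma 3, this shows that $\mathbb E[L^2[\delta]_1^2]\sim se^s/2$.

Take $N=\lfloor(1-\zeta)z^2se^s/(2\epsilon^2)\rfloor$. The same limit argument shows that the first component of the error converges to $\mathcal N(0,\epsilon^2/((1-\zeta)z^2))$. The risk is therefore above $\rho$ for all large $s$.

*Lower bound for all algorithms.* Suppose that $N:=\lfloor(1-\zeta)z^2se^s/(32\epsilon^2)\rfloor\ge N_{\rm opt}$ along a sequence $s\to\infty$. Put $n=N\eta$, which tends to infinity. Fix $c\in(z\sqrt{1-\zeta},z)$ and an integer $J\ge1$. Consider the profiles $\psi_{y_j}$ of (3), with

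$$y_j=1+\theta_j/\sqrt n,\qquad \theta_j=2cj,\qquad 0\le j\le J .$$

On this range $|M'|\sim\kappa/8\sim\sqrt{s/32}$. The distance between consecutive targets thus tends to $2c\epsilon/(z\sqrt{1-\zeta})>2\epsilon$. Choose $\epsilon'>\epsilon$ below half this limit, and choose $\rho'\in(\rho,\mathbb P\{|g|>c\})$. By Lemma 2, for large $s$ some coin algorithm identifies $j$ with probability at least $1-\rho'$.

A query in $H$ always returns one, and any other query returns a Bernoulli bit with mean $y_j\eta$. The algorithm is therefore a randomized function of $N$ independent bits with this mean. If $K$ is their sum, the likelihood ratio against $j=0$ is

$$\Lambda_j=y_j^K\Big(\frac{1-y_j\eta}{1-\eta}\Big)^{N-K}.$$

Under $j=0$, the variable $(K-n)/\sqrt n$ converges in law to $g$, and Taylor expansion gives

$$\log\Lambda_j=\theta_j\frac{K-n}{\sqrt n}-\frac{\theta_j^2}2+o_{\mathbb P}(1).$$

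The $\Lambda_j$ and their limits are nonnegative with mean one, so the $\Lambda_j$ are uniformly integrable. The average probability of identifying $j$ is thus at most

$$\frac{\mathbb E_0[\max_j\Lambda_j]}{J+1}\longrightarrow\frac1{J+1}\int\max_j\varphi(x-\theta_j)\,dx=\frac{1+J\,\mathbb P\{|g|\le c\}}{J+1}.$$

For large $J$ this is below $1-\rho'$, a contradiction. Letting $\zeta\to0$ completes the proof. ∎

**Remark 1.** The hard case for the PI estimator is one wide obstacle that can be passed on either side. The mixture handles it by sampling the tails more often. It cannot help with cheap trajectories scattered among typical perturbations, and these produce the constant $1/32$.

### D. Linear systems and a class of cost functions

For linear time-varying dynamics the states are affine in $\xi$, and convexity of the cost lowers the exponent.

**Assumption 1.** For $p=1$ or $p=2$ we have $V=h^p+W$. Here $h:\mathbb R^d\to[0,\infty)$ is convex, $\mathbb E[h^p]\le s$, and $W$ is Borel with $0\le W\le b$.

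Nonnegative convex state costs give $p=1$. The quadratic tracking cost of [1, Assumption 3] gives $p=2$, with $h$ the norm of an affine map. Its obstacle penalty $\omega_C\mathbf 1_{C_t}$ goes into $W$, with $b=\omega_CT\Delta t/\lambda$.

**Proposition 4.** Under Assumption 1, let $0<\epsilon\le1$ and $0<\rho<1$, and put

$$R=\sqrt m+4\sqrt{s+b},\qquad \ell=b+\log\frac{8R}{\epsilon\rho}.$$

(a) We have $\mathbb P\{|\hat\mu-\mu|>\epsilon\}\le\rho$ if, for some $\theta\in[1/\sqrt2,1)$,

$$\log N\ge\frac s{(1+\theta)^p}+\frac\ell{1-\theta^2}.\tag{7}$$

In particular, $\log N\ge2^{-p}s+2\sqrt{s\ell}+4\ell$ suffices.

(b) Fix $m$, $\epsilon$ and $\zeta\in(0,1)$. There are costs satisfying Assumption 1 with $b=0$, quadratic when $p=2$, for which $\mathbb P\{\|\hat\mu-\mu\|>\epsilon\}\to1$ as $s\to\infty$ whenever $\log N\le(1-\zeta)2^{-p}s$.

Thus, for fixed $m,\epsilon,\rho$ and $b=o(s)$, the worst-case sample size of the PI estimator on this class is $\exp((2^{-p}+o(1))s)$.

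**Lemma 4.** Let Assumption 1 hold with $W=0$. For $\theta\in(0,1)$ and $\alpha=\theta^{-2}$,

$$\log\mathbb E[L^\alpha]\le\frac{(\alpha-1)s}{(1+\theta)^p}.$$

*Proof.* Let $d\nu\propto e^{-\alpha V}dP$, and put $k=\mathrm{KL}(\nu\|P)$ and $A=\mathbb E_\nu[V]$. Both are finite, and (F1) gives $-\log\mathbb E[e^{-\alpha V}]=\alpha A+k$.

By (F3), write $\xi'=\beta_1+\int_0^1a_t\,dt\sim\nu$ with $\frac12\mathbb E\int_0^1|a_t|^2dt=k$. Scaling the drift by $\theta$ produces $\xi_\theta=(1-\theta)\beta_1+\theta\xi'$, whose relative entropy is at most $\theta^2k$. Convexity of $h$, Minkowski's inequality and (F1) give

$$-\log Z\le\big((1-\theta)s^{1/p}+\theta A^{1/p}\big)^p+\theta^2k .$$

Since $\alpha\theta^2=1$, the entropy terms cancel in $\log\mathbb E[L^\alpha]=\log\mathbb E[e^{-\alpha V}]-\alpha\log Z$. This leaves

$$\log\mathbb E[L^\alpha]\le\alpha\Big[\big((1-\theta)s^{1/p}+\theta A^{1/p}\big)^p-A\Big].$$

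For $p=1$ the bracket is at most $(1-\theta)s$. For $p=2$, Cauchy–Schwarz gives

$$\big((1-\theta)\sqrt s+\theta\sqrt A\big)^2\le\frac{(1-\theta)^2s}{1-\theta^2}+A .$$

In both cases the bracket is at most $(1-\theta^2)s/(1+\theta)^p$. The claim follows because $\alpha(1-\theta^2)=\alpha-1$. ∎

*Proof of Proposition 4.* (a) Let $\alpha=\theta^{-2}\in(1,2]$. Adding $W$ multiplies $L$ by at most $e^b$, so Lemma 4 gives

$$\mathbb E[L^\alpha]\le\exp\big(\alpha b+(\alpha-1)s/(1+\theta)^p\big).$$

By Jensen's inequality, $Q$ has density at most $e^{s+b}$, and the law proportional to $L^\alpha dP$ has density at most $e^{\alpha(s+b)}$. Applying Lemma 1(a) to both laws yields

$$\mathbb E[L^\alpha|\delta-\mu|^\alpha]\le\big(\sqrt m+\sqrt{2\alpha(s+b)}+\sqrt{2(s+b)}\big)^\alpha\,\mathbb E[L^\alpha]\le R^\alpha\,\mathbb E[L^\alpha].$$

An error above $\epsilon$ requires $|N^{-1}\sum_nL^{(n)}(\delta^{(n)}-\mu)|>\epsilon/2$ or $N^{-1}\sum_nL^{(n)}<1/2$. By Markov's inequality and (8) in the Appendix, the risk is at most

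$$2(4R/\epsilon)^\alpha N^{1-\alpha}\,\mathbb E[L^\alpha].$$

Since $\alpha/(\alpha-1)=1/(1-\theta^2)$, condition (7) makes this at most $\rho$.

For the last assertion take $1-\theta=\min\{1/4,\sqrt{\ell/s}\}$. Then use $(1+\theta)^{-p}\le2^{-p}+1-\theta$ and $1-\theta^2\ge1-\theta$.

(b) For $p=2$ take $V=\frac12([\delta]_1-a)^2$ with $a=\sqrt{2s-1}$. Then $\mathbb E[V]=s$ and $[\mu]_1=a/2$.

For $p=1$ take $V=a(a-[\delta]_1)_+$ with $a=\sqrt{s-1}$. Then $\mathbb E[V]\le a^2+a\varphi(a)\le s$. The unnormalized density of $[\delta]_1$ under $Q$ is at most $e^{-a^2/2}\varphi(x-a)$, with equality for $x\le a$. The density of $[\delta]_1-a$ is therefore at most $2\varphi$, so $[\mu]_1\ge a-1$.

In both cases $[\mu]_1\ge(1-o(1))\sqrt{2^{1-p}s}$. On the other hand, a union bound gives

$$[\hat\mu]_1\le\max_n[\delta^{(n)}]_1\le\sqrt{(1-\zeta/2)\,2^{1-p}s}$$

with probability tending to one. The difference tends to infinity. ∎

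### E. Growth over the time horizon for unstable dynamics

For unstable dynamics, the expected cost can grow exponentially in $T$. The bound (1) is then doubly exponential, as observed in [1]. Proposition 1 avoids this because it accepts any upper bound on $\log(1/Z)$. We obtain one from the standard free energy duality [20].

**Corollary 1.** Let $x_{t+1}=Ax_t+B(u_t+\delta_t)$, with $(A,B)$ stabilizable, $x_0$ fixed and $(u_t)$ bounded. Let the running and terminal costs be nonnegative and bounded by a fixed multiple of $1+|x|^2$. There is a constant $c>0$, independent of $T\ge1$, such that (2) holds as a sufficient condition with $F=cT$.

*Proof.* Choose a gain $K$ for which $A+BK$ is Schur stable. Let $\nu$ be the law of $\xi$ when $\delta_t=Kx_t+g_t$, with independent standard Gaussian vectors $g_t$. Then $\sup_t\mathbb E_\nu|x_t|^2<\infty$. Hence both $\mathbb E_\nu[V]$ and $\mathrm{KL}(\nu\|P)=\frac12\sum_t\mathbb E_\nu|Kx_t|^2$ are $O(T)$. By (F1), $\log(1/Z)\le cT$. ∎

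The feedback appears only in the proof. The estimator still samples in open loop.

## IV. Numerical Examples

The table evaluates the formulas above for $m=1$, $\epsilon=0.1$ and $\rho=0.05$. No simulation is involved. The last two columns are the leading terms of Proposition 3 and are not guarantees at finite $s$.

| $s$ | Bound (1) from [1] | Bound (2) | Quadratic cost: (7) with $b=0$, $\theta=1/\sqrt2$ | Leading term of $N_{\rm PI}$ | Leading term of $N_{\rm opt}$ |
|---|---|---|---|---|---|
| 10 | $2.3\times10^{12}$ | $1.1\times10^{10}$ | $1.5\times10^{10}$ | $4.2\times10^{7}$ | $2.6\times10^{6}$ |
| 20 | $1.1\times10^{21}$ | $4.6\times10^{14}$ | $8.7\times10^{11}$ | $1.9\times10^{12}$ | $1.2\times10^{11}$ |
| 40 | $2.7\times10^{38}$ | $4.5\times10^{23}$ | $1.6\times10^{15}$ | $1.8\times10^{21}$ | $1.1\times10^{20}$ |

The explicit constants in (2) are conservative. For small $s$ and moderate $\rho$, the number in (1) can be smaller, although it leaves a multiplicative error to be controlled.

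## V. Conclusion and Discussion

We determined the worst-case sampling complexity of the PI control for nonnegative costs with a given expectation. In the ranges of Proposition 2, the standard estimator has the optimal order in the expected cost, the input dimension, the error and the risk. In the limit of Proposition 3, it uses sixteen times as many trajectories as necessary, and a fixed Gaussian mixture removes this loss.

The lower bounds for general algorithms use irregular costs that are available only through evaluations. They do not rule out faster methods for structured problems. The lower bound in Proposition 4 concerns only the PI estimator. We have not determined the lower-order terms in that exponent, or the leading constants when $m$ grows with $s$.

## Appendix

We record a form of the von Bahr–Esseen inequality. Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y$ with $\mathbb E|Y|^\alpha<\infty$, where $1\le\alpha\le2$. Let $\sigma_n$ be independent random signs. Then

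$$\mathbb E\Big|\sum_n(Y_n-\mathbb EY)\Big|^\alpha\le2^\alpha\,\mathbb E\Big|\sum_n\sigma_nY_n\Big|^\alpha\le2^\alpha\,\mathbb E\Big(\sum_n|Y_n|^2\Big)^{\alpha/2}\le2^\alpha N\,\mathbb E|Y|^\alpha.\tag{8}$$

The three steps use symmetrization, Jensen's inequality in the signs, and subadditivity of $x\mapsto x^{\alpha/2}$.
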